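# Measurement Bounds for Weighted $n$-$\ell_1$ Minimization Over All Sensing Matrices and All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted $n$-$\ell_1$ minimization recovers a signal in $\mathbb R^n$ with the help of $J$ side information signals. Suppose that all but $p$ entries of the signal are zero or agree with some side information signal. Van Luong et al. obtained a bound of order $p\log(n/p)$ on the number of Gaussian measurements, for weights computed from the signal itself. We ask what is possible when the weights must be fixed in advance, but the sensing matrix can be designed freely along with them. For $p/n\to\rho<1$, we show that the optimal number of measurements is
$$
m=n\Big(1-\frac{C(\rho)+o(1)}{(J+1)^2}\Big),\qquad C(\rho)=\frac8\pi\sup_{0<\theta<\pi/2}\theta^2\Big(1-\frac{\rho}{\cos^2\theta}\Big),
$$
where first $n\to\infty$ and then $J\to\infty$. In particular, $C(0)=2\pi$. An i.i.d. Gaussian matrix with explicit weights attains this bound. Below it, every matrix fails with every choice of weights. The Gaussian ensemble is therefore asymptotically optimal among all matrices, including the constant. We also prove a counting bound that holds for every $n$ and $J$.

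## I. Introduction

Compressed sensing (CS) recovers a structured signal from few linear measurements. For Gaussian matrices, the number of measurements that a convex decoder needs is determined by the size of a descent cone [1], [2]. Prior knowledge can make this cone smaller. Mota et al. [3] used one similar signal, through $\ell_1$-$\ell_1$ minimization. Van Luong et al. [4] used several, through weighted $n$-$\ell_1$ minimization, and proposed the reweighting algorithm RAMSI. Related programs recover signals with entries in a finite alphabet [5], [6].

Most optimality results for such programs fix the matrix ensemble. The studies in [7], [8] optimize $\ell_1$ weights for Gaussian matrices. Lower bounds for large classes of convex penalties are known for Gaussian matrices [9] and for right-rotationally invariant matrices [10]. Universality theorems extend Gaussian phase transitions to other random ensembles [11].

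Less is known about arbitrary matrices. For the simultaneous recovery of all sparse vectors, the optimal number of measurements is known up to constants [12]. For the recovery of most signals, exact formulas exist for the hypercube, where they follow from Wendel's theorem [13], [14]. In other problems, designed matrices do much better than Gaussian ones. Examples are low-frequency Fourier matrices for nonnegative signals [13], the polytopes of [15] for very sparse signed signals, and spatially coupled matrices with message passing [16].

### A. Motivation

At each position, zero and the $J$ side information signals supply $J+1$ candidate values. If one of them is correct at all but $p$ positions, then $p+1$ Gaussian measurements almost surely identify the signal by exhaustive search. The bound
$$
m\ge 2p\log\frac np+\frac75p+1 \tag{1}
$$
of [4] comes close to this. However, its weights are evaluated at the unknown signal, so they already indicate which candidate is correct. This leads to two questions:

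- How many measurements are needed when the weights do not depend on the signal?
- Can a sensing matrix designed for the side information and the weights make up for the missing knowledge?

### B. Contributions

We answer both questions, with the exact leading constant, when there are many side information signals. First, we construct weights that depend only on the order of the candidates. With a Gaussian matrix, they save a fraction $(C(\rho)+o(1))/(J+1)^2$ of the $n$ measurements.

Second, and mainly, we prove that no matrix and no weights save more. The converse makes no assumption of randomness, incoherence or conditioning, and the weights may have any dynamic range. To our knowledge, earlier sharp converses for these programs concern particular ensembles or the hypercube case.

Third, we extend the hypercube count to any number of candidates. This gives a lower bound that is useful for small $J$.

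### C. Outline

Section II collects the results that we use. Section III states the problem and gives the weights. Section IV presents the bounds, Section V evaluates them, and Section VI concludes. The proofs are in the appendices.

## II. Background

Throughout, $\gamma=\sqrt{2/\pi}$, $t^{\pm}=\max\{\pm t,0\}$, and $G$ is a standard normal variable.

### A. Gaussian Measurement Bounds

Let $g:\mathbb R^n\to\mathbb R$ be convex and let $\mathbf G\sim\mathcal N(0,\mathbf I_n)$. The statistical dimension $\delta$ of the descent cone of $g$ at $\boldsymbol x$ is the mean squared distance from $\mathbf G$ to the polar cone. The polar cone contains $\tau\,\partial g(\boldsymbol x)$ for each $\tau\ge0$, so
$$
\delta\le\mathbb E\,\mathrm{dist}^2(\mathbf G,\tau\,\partial g(\boldsymbol x)). \tag{2}
$$
Let $\mathbf\Phi\in\mathbb R^{m\times n}$ have i.i.d. standard normal entries. By [2, Theorem II], if
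$$
m\ge\delta+\sqrt{8n\log(4/\eta)}, \tag{3}
$$
then with probability at least $1-\eta$, the point $\boldsymbol x$ is the unique minimizer of $g$ on $\{\boldsymbol v:\mathbf\Phi\boldsymbol v=\mathbf\Phi\boldsymbol x\}$.

### B. Two Probabilistic Tools

*1) Normal approximation* [17]. Let $Y_1,\dots,Y_N$ be independent and centered, with total variance $y^2>0$. For every 1-Lipschitz function $\psi$,
$$
\Big|\mathbb E\psi\Big(\sum_lY_l\Big)-\mathbb E\psi(yG)\Big|\le y^{-2}\sum_l\mathbb E|Y_l|^3. \tag{4}
$$

*2) Influences* [18]. Let $S$ be an event in the $N$-fold product of a finite probability space. Let $\mathrm{Inf}_i(S)$ be the probability that a random line in direction $i$ meets both $S$ and its complement. There is an absolute constant $c_*>0$ such that
$$
\max_i\mathrm{Inf}_i(S)\ge c_*\min\{\Pr(S),1-\Pr(S)\}\frac{\log N}{N}. \tag{5}
$$

## III. Recovery With Signal-Independent Weights

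### A. Problem Statement

Let $J\ge1$, $q=J+1$, $\boldsymbol z_0=\mathbf 0$ and $\boldsymbol z_1,\dots,\boldsymbol z_J\in\mathbb R^n$. We call $z_{0i},\dots,z_{Ji}$ the *candidates* at position $i$. Position $i$ is a *miss* of $\boldsymbol x$ if $x_i$ equals none of them. The number of misses is the parameter $p$ of [4].

Given weights $w_{ji}\ge0$, the noiseless weighted $n$-$\ell_1$ problem is
$$
\min_{\boldsymbol v}\ g(\boldsymbol v)=\sum_{i=1}^ng_i(v_i)\quad\text{subject to}\quad\mathbf\Phi\boldsymbol v=\mathbf\Phi\boldsymbol x,\qquad g_i(t)=\sum_{j=0}^Jw_{ji}|t-z_{ji}|. \tag{6}
$$
The signal $\boldsymbol x$ is *recovered* if it is the unique solution. Since $g$ is convex and piecewise linear, this happens exactly when the directional derivative satisfies
$$
g'(\boldsymbol x;\boldsymbol h)>0\quad\text{for every nonzero }\boldsymbol h\in\mathrm{null}(\mathbf\Phi). \tag{7}
$$

The designer knows $p$ and all the $\boldsymbol z_j$, and chooses $\mathbf\Phi$ and the weights jointly, possibly at random. Each fixed signal with at most $p$ misses should then be recovered with high probability.

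### B. The Proposed Weights

Fix $\theta\in(0,\pi/2)$ and put $\Delta=2\theta/q$. At each position, sort the candidates, breaking ties arbitrarily. Give the $l$-th smallest the weight
$$
w_{(l)}=\frac{\tan(l\Delta-\theta)-\tan((l-1)\Delta-\theta)}{2\tan\theta},\qquad l=1,\dots,q. \tag{8}
$$
These weights sum to one, as in [4]. They are largest on the two extreme candidates.

**Proposition III.1.** *Suppose that $\Delta^2\sec^4\theta\le2$. For the weights (8), any side information, and any $\boldsymbol x$ with at most $p$ misses,*
$$
\delta\le n-\frac2\pi\tan^2\!\Delta\,\Big[(n-p)\Big(1-\tfrac12\Delta^2\sec^4\theta\Big)-p\tan^2\theta\Big]. \tag{9}
$$

*Proof.* See Appendix A. ∎

## IV. Measurement Bounds for Arbitrary Matrices

### A. The Optimal Bound

*1) Side information.* A converse in terms of $J$ must exclude repeated candidates, since copying a side information signal changes nothing.

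**Assumption IV.1.** At every position, the $q$ candidates are distinct.

Their spacing is arbitrary and may vary with the position and with $n$.

*2) The bound.* For $0\le\rho<1$, define
$$
C(\rho)=\frac8\pi\sup_{0<\theta<\pi/2}\theta^2(1-\rho\sec^2\theta). \tag{10}
$$
This function is positive and convex, and $C(0)=2\pi$.

**Theorem IV.2** (Optimal number of measurements). *Fix $\rho\in[0,1)$ and $\varepsilon\in(0,1)$. There is $J_0$ such that the following holds for each fixed $J\ge J_0$, as $n\to\infty$ with $p/n\to\rho$.*

*(a) Suppose that*
$$
m\ge n\Big(1-(1-\varepsilon)\frac{C(\rho)}{(J+1)^2}\Big).
$$
*Then an i.i.d. Gaussian matrix and the weights (8), with a suitable $\theta=\theta(\rho,\varepsilon)$, recover $\boldsymbol x$ with probability tending to one. The convergence is uniform over the side information and over signals with at most $p$ misses.*

*(b) Suppose that Assumption IV.1 holds and that*
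$$
m\le n\Big(1-(1+\varepsilon)\frac{C(\rho)}{(J+1)^2}\Big).
$$
*Then there is a distribution on signals with at most $p$ misses such that, for all large $n$, every $\mathbf\Phi\in\mathbb R^{m\times n}$ and all weights $w_{ji}\ge0$,*
$$
\Pr(\boldsymbol x\text{ is recovered})\le n^{-c}.
$$
*Here $c=c(J,\rho,\varepsilon)>0$.*

*Proof.* See Appendix B. ∎

By averaging, part (b) covers randomized designs as well. Each of them recovers some fixed signal with probability at most $n^{-c}$.

The converse draws the rank of the correct candidate from a smooth distribution. It then projects the discrete score of that distribution onto the null space of $\mathbf\Phi$. After a rescaling of the coordinates, this gives a descent direction with constant probability, whatever the weights are. An influence argument raises the failure probability to $1-n^{-c}$. The $\cos^2$ distributions that we use are familiar as minimizers of Fisher information [19], [20].

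### B. Further Analysis and Comparison With Known Bounds

When $\rho=0$, a different separable penalty does not help either.

**Corollary IV.3.** *For $\rho=0$, Theorem IV.2(b) holds for arbitrary convex functions $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ in (6), provided that each $g_i$ is finite at its candidates.*

*Proof.* See Appendix B. ∎

The next bound is weaker for large $J$. It is nonasymptotic, and it allows repeated candidates, which occur when the side information is sparse.

**Theorem IV.4** (Counting bound). *Let position $i$ have $q_i$ distinct candidates. Fix a set $A$ of $p$ misses and their values. For $i\notin A$, draw $x_i$ independently and uniformly from the distinct candidates. Then, for every $\mathbf\Phi\in\mathbb R^{m\times n}$ and all weights,*
$$
\Pr(\boldsymbol x\text{ is recovered})\le\Pr\Big(p+\sum_{i\notin A}B_i\le m\Big), \tag{11}
$$
*where the $B_i$ are independent Bernoulli variables with means $1-1/q_i$. If $p=0$, $m\le n$, and every $m$ columns of $\mathbf\Phi$ are independent, then some weights attain equality.*

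*Proof.* See Appendix C. ∎

For $q_i=2$, this is the affine form of the count in [13], [14]. Under Assumption IV.1, it shows that a constant probability of success requires
$$
m\ge p+\frac{J}{J+1}(n-p)-O(\sqrt n). \tag{12}
$$

For $p=o(n)$, the bound (1) is $o(n)$, whereas (12) is at least $n/2-o(n)$. The gain in (1) thus depends on weights that carry information about the signal, and matrix design cannot replace that information. Our converses do not cover weights updated from the measurements, as in the iterations of RAMSI.

## V. Numerical Evaluation

The numbers in this section are evaluations of the bounds. For large $J$, formula (10) gives:

| $\rho$ | 0 | 0.01 | 0.1 | 0.5 |
|---|---|---|---|---|
| $C(\rho)$ | 6.28 | 3.72 | 1.68 | 0.24 |

The experiments in [4] use $J\le3$. For these values and $p=o(n)$, we can choose the slopes of $g_i$ directly. Take outer slopes $\pm M$ with $M$ large, and the inner slopes in the table below. Each weight is half of the corresponding slope increment.

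With $\tau=1$, a candidate whose subdifferential is $[a,b]$ contributes $\varphi(a)+\varphi(-b)$ to (2), where $\varphi(a)=\mathbb E[((a-G)^+)^2]$. The misses contribute $o(n)$ in total. Taking the largest contribution over the candidates gives the last column.

| $J$ | Inner slopes | Lower bound (12) on $m/n$, any matrix | Sufficient $m/n$, Gaussian matrix |
|---|---|---|---|
| 1 | $0$ | $1/2$ | any value above $1/2$ |
| 2 | $\pm0.217$ | $2/3$ | $0.70$ |
| 3 | $0,\ \pm0.31$ | $3/4$ | $0.80$ |

In these cases, under Assumption IV.1, matrix design can asymptotically save at most $0.05n$ measurements over a Gaussian matrix.

## VI. Conclusion

With weights fixed before the signal is seen, weighted $n$-$\ell_1$ minimization can save a fraction $(C(\rho)+o(1))/(J+1)^2$ of the measurements, and no more. Gaussian matrices with the weights (8) attain this fraction. We have not determined the exact optimum for a fixed $J\ge2$, or whether Gaussian matrices attain it.

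## Appendix A: Proof of Proposition III.1

Write
$$
\varphi(a)=\mathbb E[((a-G)^+)^2]=\tfrac12+\gamma a+\tfrac12a^2+R(a).
$$
Since $\varphi(a)+\varphi(-a)=1+a^2$, the function $R$ is odd. Also $R'(0)=0$, and $R''(a)=2\Pr(G\le a)-1$ has the sign of $a$. Hence $R$ is nondecreasing. For $a\le b$, it follows that
$$
\mathbb E\,\mathrm{dist}^2(G,[a,b])=\varphi(a)+\varphi(-b)\le1-\gamma(b-a)+ab+\tfrac12(b-a)^2. \tag{13}
$$

Put $\alpha=\gamma\tan\Delta$, $\tau=\alpha\tan\theta$ and $a_l=\alpha\tan(l\Delta-\theta)$ for $0\le l\le q$. By (8), the slope of $\tau g_i$ is $a_l$ at any non-candidate point with exactly $l$ candidates to its left.

If $x_i$ is the $l$-th smallest candidate, then $\tau\,\partial g_i(x_i)\supseteq[a_{l-1},a_l]$, even when there are ties. The tangent subtraction formula and the mean value theorem give
$$
\gamma(a_l-a_{l-1})=\alpha^2+a_{l-1}a_l,\qquad a_l-a_{l-1}\le\alpha\Delta\sec^2\theta.
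$$
By (13), such a position contributes at most
$$
1-\alpha^2\big(1-\tfrac12\Delta^2\sec^4\theta\big)\le1
$$
to (2). A miss contributes $1+a_l^2\le1+\alpha^2\tan^2\theta$ for some $l$. The second bound is the larger one, so the sum of these bounds is greatest with exactly $p$ misses. This gives (9). ∎

## Appendix B: Proof of Theorem IV.2 and Corollary IV.3

### 1) The $\ell_1$ norm of an arbitrary projection

For a rank-$k$ orthogonal projection $\mathbf P$ and independent standardized variables $\xi_i$, Cauchy–Schwarz gives $\mathbb E\|\mathbf P\boldsymbol\xi\|_1\le\sqrt{nk}$. The sharp constant in the theorem needs the extra Gaussian factor $\gamma$, with no incoherence assumption on $\mathbf P$.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with $\mathbb E\xi_i^2=s^2>0$ and $\mathbb E|\xi_i|^3=\Lambda s^3$. Let $k\ge1$. For every orthogonal projection $\mathbf P$ of rank at most $k$,*
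$$
\mathbb E\|\mathbf P\boldsymbol\xi\|_1\le s\sqrt{nk}\,\big(\gamma+2\Lambda^{1/2}(k/n)^{1/4}\big).
$$

*Proof.* We first show that, for $a\in\mathbb R$ and $y\ge0$,
$$
\mathbb E|a+yG|\le\gamma\sqrt{y^2+2a^2}. \tag{14}
$$
If $|a|\ge2y$, the square of the left side is at most $a^2+y^2\le\frac54a^2\le2\gamma^2a^2$. If $|a|<2y$, we use that the left side is even in $a$, equals $\gamma y$ at zero, and has second derivative at most $\gamma/y$. It is therefore at most $\gamma(y+a^2/(2y))$, and $(y+a^2/(2y))^2\le y^2+2a^2$.

Now assume $s=1$. Fix $t>0$ and let $B=\{l:P_{ll}>t\}$. The rows in $B$ contribute at most $\sum_{i\in B}\sqrt{P_{ii}}\le k/\sqrt t$.

For $i\notin B$, write $(\mathbf P\boldsymbol\xi)_i=X_i+Y_i$, where
$$
X_i=\sum_{l\in B}P_{il}\xi_l,\qquad Y_i=\sum_{l\notin B}P_{il}\xi_l.
$$
These variables are independent, and $\mathbb EX_i^2+\mathbb EY_i^2=P_{ii}$. For $l\notin B$ we have $|P_{il}|\le\sqrt{P_{ii}P_{ll}}\le\sqrt{tP_{ii}}$. Apply (4) to $Y_i$ conditionally on $X_i$, unless $Y_i=0$, when no approximation is needed. Then (14) and Jensen's inequality give
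$$
\mathbb E|X_i+Y_i|\le\gamma\sqrt{P_{ii}+\mathbb EX_i^2}+\Lambda\sqrt{tP_{ii}}.
$$
Moreover,
$$
\sum_{i\notin B}\mathbb EX_i^2\le\sum_{l\in B}\sum_iP_{il}^2=\sum_{l\in B}P_{ll},
$$
so $\sum_{i\notin B}(P_{ii}+\mathbb EX_i^2)\le k$. By Cauchy–Schwarz,
$$
\mathbb E\|\mathbf P\boldsymbol\xi\|_1\le\sqrt{nk}\,(\gamma+\Lambda\sqrt t)+k/\sqrt t.
$$
Take $t=\Lambda^{-1}\sqrt{k/n}$. ∎

### 2) Two signal models

We describe a signal by labels $\sigma_i\in\{0,\dots,r+1\}$. Labels $1,\dots,r$ are *inner*, and the other two are *outer*.

- **Free model**, used for $\rho>0$. Here $r=q$. An inner label $l$ selects the $l$-th smallest candidate. Label $0$ selects $\min_jz_{ji}-1$, and label $r+1$ selects $\max_jz_{ji}+1$. No label is *pinned*, and every $\boldsymbol h\in\mathbb R^n$ is *admissible*.
- **Pinned model**, used for $\rho=0$. Here $r=q-2\ge1$. Label $l$ selects the $(l+1)$-th smallest candidate, so there are no misses. The outer labels are *pinned*. A vector $\boldsymbol h$ is *admissible* if $h_i\ge0$ wherever $\sigma_i=0$, and $h_i\le0$ wherever $\sigma_i=r+1$.

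Let $b_{i0}\le\dots\le b_{ir}$ be the slopes of $g_i$ between the values selected by consecutive labels. Put $b_{i,-1}=b_{i0}$ and $b_{i,r+1}=b_{ir}$. In both models, for admissible $\boldsymbol h$, the derivative $g'(\boldsymbol x;\boldsymbol h)$ equals
$$
F_{\boldsymbol\sigma}(\boldsymbol h)=\sum_i\big(b_{i,\sigma_i}h_i^+-b_{i,\sigma_i-1}h_i^-\big). \tag{15}
$$
Call $\boldsymbol\sigma$ *good for a subspace $H$* if $F_{\boldsymbol\sigma}(\boldsymbol h)>0$ for every nonzero admissible $\boldsymbol h\in H$. By (7), the labels of a recovered signal are good for $\mathrm{null}(\mathbf\Phi)$. In the next two lemmas, the slopes are arbitrary nondecreasing sequences.

Draw the labels independently from a distribution $\mu$ with all $\mu_l>0$. We require the symmetry $\mu_l=\mu_{r+1-l}$, and that $\mu_l$ be nonincreasing for $(r+1)/2\le l\le r$. Define the *score* by
$$
\zeta_l=1-\frac{\mu_{l-1}}{\mu_l}\quad\Big(\frac{r+1}2<l\le r\Big),\qquad\zeta_{r+1}=-\frac{\mu_r}{\mu_{r+1}},\qquad\zeta_{r+1-l}=-\zeta_l.
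$$
In particular, a central label has score zero. Monotonicity and telescoping give
$$
\zeta_l\le0\quad\text{and}\quad\sum_{j>l}\mu_j\zeta_j=-\mu_l\qquad(r/2<l\le r). \tag{16}
$$

Let $\beta$ be the probability of a pinned label, and let $\nu=\sum_{l\text{ pinned}}\mu_l\zeta_l^2$. Both vanish in the free model. Let $s^2$ and $\Lambda s^3$ be the second and third absolute moments of the score, conditioned on the label not being pinned. We assume $s>0$, and we consider $\kappa\in(0,1)$ satisfying
$$
\kappa-\beta>\frac{\sqrt\kappa}{2(1-\beta)}\Big[s\big(\gamma+2\Lambda^{1/2}\kappa^{1/4}\big)+\sqrt\nu\Big]. \tag{17}
$$

### 3) A descent direction in every large subspace

**Lemma B.2.** *Suppose that (17) holds. There are $c_0>0$ and $n_0$, depending only on the model, $\mu$ and $\kappa$, with the following property. For $n\ge n_0$, all slopes, and every subspace $H\subseteq\mathbb R^n$ with $\dim H\ge\kappa n+2$,*
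$$
\Pr(\boldsymbol\sigma\text{ is good for }H)\le1-c_0.
$$

*Proof. Step 1: normalization.* The admissible unit vectors of $H$ form a compact set, and there are finitely many label vectors. A small enough perturbation of the slopes therefore keeps every good label vector good. So we may assume that $d_{il}=b_{il}-b_{i,l-1}>0$ for $1\le l\le r$.

Multiply coordinate $i$ of $H$ by $\sum_l\mu_ld_{il}$, and divide the slopes at position $i$ by the same number. This preserves goodness and dimension, and gives
$$
\sum_{l=1}^r\mu_ld_{il}=1\quad\text{for all }i. \tag{18}
$$
Define
$$
D_l(j,t)=\begin{cases}t^+\mathbf 1_{j=l}+t\,\mathbf 1_{j>l},&l>r/2,\\ t^-\mathbf 1_{j=l}-t\,\mathbf 1_{j<l},&l\le r/2.\end{cases}
$$
Summing the slope increments outward from the middle rewrites (15) as
$$
F_{\boldsymbol\sigma}(\boldsymbol h)=\sum_ib_{i,\lfloor r/2\rfloor}h_i+\sum_i\sum_{l=1}^rd_{il}D_l(\sigma_i,h_i). \tag{19}
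$$
The first sum is a linear form that does not depend on $\boldsymbol\sigma$. Choose a subspace $L\subseteq H$ of dimension $k=\lceil\kappa n\rceil$ on which it vanishes.

*Step 2: the direction.* For a set $A$ of positions, let $\mathbf P^A$ be the orthogonal projection onto $\{\boldsymbol h\in L:\boldsymbol h_A=\mathbf 0\}$. Let $T$ be the random set of positions with pinned labels. With $\boldsymbol e_i$ the standard basis, define
$$
\xi_i=\zeta_{\sigma_i},\qquad\boldsymbol v_i=\mathbf P^{T\setminus\{i\}}\boldsymbol e_i,\qquad\lambda_i=(\boldsymbol v_i)_i=\|\boldsymbol v_i\|_2^2,\qquad\boldsymbol h=\sum_i\xi_i\boldsymbol v_i\in L.
$$
Write $h_i=\lambda_i\xi_i+N_i$, where $N_i=\sum_{j\ne i}\xi_j(\boldsymbol v_j)_i$.

If $i\in T$, then $(\boldsymbol v_j)_i=0$ for all $j\ne i$, so $h_i=\lambda_i\xi_i$. Since $\zeta_0>0>\zeta_{r+1}$, the vector $\boldsymbol h$ is always admissible.

The number $\lambda_i$ depends only on $T\setminus\{i\}$, so it is independent of $\sigma_i$. Also $0\le\lambda_i\le P^\emptyset_{ii}$, and $\sum_{i\notin T}\lambda_i=\operatorname{rank}\mathbf P^T$. Thus
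$$
k-|T|\le\sum_i\lambda_i\le k. \tag{20}
$$

*Step 3: the mean derivative.* Given $T$, the vectors $\boldsymbol v_i$ are fixed, the labels are independent, and each $\xi_i$ is symmetric. Hence, given $T$, the variable $N_i$ is symmetric and independent of $\sigma_i$. Jensen's inequality then gives $\mathbb E|N_i|\le\mathbb E|h_i|$.

Fix $l$ with $r/2<l\le r$. On the event $\sigma_i=l$, we have $h_i\le N_i$ by (16). Since $\Pr(\sigma_i=l\mid T)\le\mu_l/(1-\beta)$,
$$
\mathbb E[h_i^+\mathbf 1_{\sigma_i=l}]\le\frac{\mu_l}{1-\beta}\,\mathbb EN_i^+\le\frac{\mu_l\,\mathbb E|h_i|}{2(1-\beta)}.
$$
Next, $\mathbb E[N_i\mathbf 1_{\sigma_i>l}]=0$, so (16) gives
$$
\mathbb E[h_i\mathbf 1_{\sigma_i>l}]=\mathbb E\lambda_i\sum_{j>l}\mu_j\zeta_j=-\mu_l\,\mathbb E\lambda_i.
$$
Therefore
$$
\mathbb ED_l(\sigma_i,h_i)\le\mu_l\Big(\frac{\mathbb E|h_i|}{2(1-\beta)}-\mathbb E\lambda_i\Big).
$$
Reflecting all labels preserves their law and the set $T$, and sends $\boldsymbol h$ to $-\boldsymbol h$. The same bound thus holds for $l\le r/2$.

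Now sum over $i$ and $l$ in (19). By (18) the slopes drop out, and (20) yields
$$
\mathbb EF_{\boldsymbol\sigma}(\boldsymbol h)\le\frac{\mathbb E\|\boldsymbol h\|_1}{2(1-\beta)}-k+\beta n. \tag{21}
$$

*Step 4: conclusion.* Because $\mathbf P^T\boldsymbol e_i=\mathbf 0$ for $i\in T$,
$$
\boldsymbol h=\mathbf P^T\boldsymbol\xi+\sum_{i\in T}\xi_i\boldsymbol v_i.
$$
Given $T$, the first term involves only the i.i.d. scores outside $T$, so Lemma B.1 applies to it. The second term has mean squared Euclidean norm $\nu\sum_i\mathbb E\lambda_i\le\nu k$. Consequently,
$$
\mathbb E\|\boldsymbol h\|_1\le\sqrt{nk}\,\Big[s\big(\gamma+2\Lambda^{1/2}(k/n)^{1/4}\big)+\sqrt\nu\Big].
$$
Put $F=F_{\boldsymbol\sigma}(\boldsymbol h)$. Since $k/n\to\kappa$, inequalities (17) and (21) give $\mathbb EF\le-c_1n$ for $n\ge n_0$. Here $c_1>0$ and $n_0$ do not depend on $H$ or on the slopes.

Let $\mu_{\min}=\min_l\mu_l$. By (18) and (19), $|F|\le\|\boldsymbol h\|_1/\mu_{\min}$. Also $\mathbb E\|\boldsymbol h\|_2^2=\sum_i\mathbb E\lambda_i\,\mathbb E\xi_i^2\le n\,\mathbb E\xi_1^2$. Hence $\mathbb EF^2\le n^2\,\mathbb E\xi_1^2/\mu_{\min}^2$, and Cauchy–Schwarz gives
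$$
\Pr(F<0)\ge\frac{(\mathbb EF^-)^2}{\mathbb EF^2}\ge\frac{c_1^2\mu_{\min}^2}{\mathbb E\xi_1^2}=:c_0.
$$
When $F<0$, the vector $\boldsymbol h$ is nonzero and admissible, so $\boldsymbol\sigma$ is not good. ∎

### 4) From constant to high probability

The next step adapts the coalition argument of Kahn, Kalai and Linial [21]. It applies because Lemma B.2 is uniform over subspaces.

**Lemma B.3.** *Suppose that (17) holds, and fix $\omega\in(0,1/2)$. There is $c>0$ such that, for all large $n$, all slopes, and every $H$ with $\dim H\ge(\kappa+2\omega)n$,*
$$
\Pr(\boldsymbol\sigma\text{ is good for }H)\le n^{-c}.
$$

*Proof.* For $|A|\le\omega n$, regard $H_A=\{\boldsymbol h\in H:\boldsymbol h_A=\mathbf 0\}$ as a subspace on the positions outside $A$. Let $S_A$ be the set of label vectors on those positions that are good for $H_A$. Since $\dim H_A\ge(\kappa+\omega)n$ and $n-|A|\ge n/2$, Lemma B.2 gives $\Pr(S_A)\le1-c_0$ for large $n$.

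By (5), some $i\notin A$ then has $\mathrm{Inf}_i(S_A)\ge c_*c_0\Pr(S_A)(\log n)/n$. Deleting entry $i$ from an element of $S_A$ gives an element of $S_{A\cup\{i\}}$. So $\Pr(S_{A\cup\{i\}})$ is at least the probability of the union of all lines in direction $i$ that meet $S_A$. This gives
$$
\Pr(S_{A\cup\{i\}})\ge\Pr(S_A)+\mu_{\min}\mathrm{Inf}_i(S_A)\ge\Pr(S_A)\Big(1+c_*c_0\mu_{\min}\frac{\log n}n\Big).
$$
Start from $A=\emptyset$ and repeat this step $\lfloor\omega n\rfloor$ times. The final probability is at most one. Hence $\Pr(S_\emptyset)\le n^{-c}$ for large $n$, with $c=\omega c_*c_0\mu_{\min}/2$. ∎

### 5) Proof of Theorem IV.2

*Part (a).* Choose $\theta$ with $\frac8\pi\theta^2(1-\rho\sec^2\theta)>(1-\varepsilon)C(\rho)$. For large $q$, Proposition III.1 applies. As $n\to\infty$, it gives
$$
1-\frac\delta n\ge\frac2\pi\tan^2\!\Delta\,\Big[(1-\rho)\Big(1-\tfrac12\Delta^2\sec^4\theta\Big)-\rho\tan^2\theta\Big]-o(1).
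$$
As $q\to\infty$, $q^2$ times the main term tends to $\frac8\pi\theta^2(1-\rho\sec^2\theta)$. For each large fixed $q$, the difference $m-\delta$ is therefore eventually at least a positive multiple of $n$. Apply (3) with $\eta=1/n$.

*Part (b).* Put $K=(1+\varepsilon/2)C(\rho)$ and $\kappa=K/q^2$. We will choose $\mu$ so that, as $q\to\infty$,
$$
q^2s^2\to I\in(0,2\pi K),\qquad\Lambda=O(\log q),\qquad\beta,\nu=O(q^{-3}). \tag{22}
$$
Then $q^2$ times the left side of (17) tends to $K$. On the right side the corresponding limit is $\frac\gamma2\sqrt{KI}=\sqrt{KI/(2\pi)}<K$. So (17) holds for all large $q$.

By hypothesis, $\dim\mathrm{null}(\mathbf\Phi)\ge(\kappa+2\omega)n$ with $\omega=\varepsilon C(\rho)/(4q^2)$. Lemma B.3 then bounds the probability of recovery by $n^{-c}$. It remains to construct $\mu$ and to control the number of misses.

*Case $\rho=0$.* Use the pinned model, which has no misses, with
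$$
\mu_l=\frac2{q+1}\sin^2\frac{(l+1)\pi}{q+1},\qquad0\le l\le q-1.
$$
Let $d=\min\{l+1,q-l\}$, so that the outer labels have $d=1$. Then $\mu_l\le2\pi^2d^2/q^3$.

Since $(\sin t)/t$ decreases on $(0,\pi)$, a step toward the center multiplies $\mu_l$ by at most $(1+1/d)^2$. Hence $|\zeta_l|\le4/d$ for every label. It follows that
$$
\beta,\nu=O(q^{-3}),\qquad\sum_l\mu_l|\zeta_l|^3=O(q^{-3}\log q).
$$
The numbers $q^3\mu_l\zeta_l^2$ are uniformly bounded, and they tend to $8\pi^2\cos^2(\pi t)$ when $l/q\to t\in(0,1)$. By bounded convergence,
$$
q^2s^2\to\int_0^18\pi^2\cos^2(\pi t)\,dt=4\pi^2=2\pi C(0)<2\pi K.
$$
Thus $\Lambda=O(\log q)$, and (22) holds.

*Case $0<\rho<1$.* The convex function $C$ is continuous on $(0,1)$, so we can choose $\rho'\in(0,\rho)$ with $C(\rho')<K$. By the intermediate value theorem, some $\theta\in(0,\pi/2)$ satisfies
$$
\rho'(1+\theta\tan\theta)=\cos^2\theta.
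$$
Set
$$
a=1-\rho'\sec^2\theta=\frac{\theta\tan\theta}{1+\theta\tan\theta},\qquad f(t)=a\cos^2(\theta t).
$$
Then
$$
f(1)=\rho'\theta\tan\theta,\qquad\int_{-1}^1f(t)\,dt=a+\rho'\tan^2\theta=1-\rho'.
$$

Use the free model. Give each outer label mass $\rho'/2$. Spread the remaining mass $1-\rho'$ over $l=1,\dots,q$ in proportion to $f(t_l)$, where $t_l=(2l-q-1)/q$. The function $f$ is smooth and positive on $[-1,1]$. Uniformly over the inner labels, we therefore have
$$
q\mu_l=2f(t_l)+o(1),\qquad q\zeta_l=\frac{2f'(t_l)}{f(t_l)}+o(1).
$$
For the outer labels, $q|\zeta_l|\to4f(1)/\rho'$. Hence
$$
\begin{aligned}
q^2s^2&\to4\int_{-1}^1\frac{f'(t)^2}{f(t)}\,dt+\frac{16f(1)^2}{\rho'}\\
&=16a(\theta^2-\theta\sin\theta\cos\theta)+16a\theta\sin\theta\cos\theta\\
&=16\theta^2(1-\rho'\sec^2\theta)\le2\pi C(\rho')<2\pi K.
\end{aligned}
$$
All scores are $O(1/q)$, so $\Lambda=O(1)$. Since $\beta=\nu=0$, (22) holds.

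The number of misses is binomial with parameters $n$ and $\rho'<\rho$. For large $n$, it is at most $p$ with probability at least $1/2$. Conditioning on this event at most doubles the probability of recovery, and a smaller $c$ absorbs the factor. ∎

### 6) Proof of Corollary IV.3

Use the pinned model, and let $b_{il}$ be the slopes of the chords of $g_i$ between consecutive candidates. These slopes are nondecreasing. For admissible $\boldsymbol h$ and small $t>0$, convexity gives
$$
g(\boldsymbol x+t\boldsymbol h)-g(\boldsymbol x)\le tF_{\boldsymbol\sigma}(\boldsymbol h).
$$
The labels of a recovered signal are therefore good for $\mathrm{null}(\mathbf\Phi)$. The proof of Theorem IV.2(b) for $\rho=0$ now applies unchanged. ∎

## Appendix C: Proof of Theorem IV.4

Condition (7) is open in the weights, and there are finitely many signals. For the upper bound we may thus assume that all weights are positive. The set $\partial g(\boldsymbol x)$ is then a box $\prod_iI_i$. For $i\in A$, the factor $I_i=\{c_i\}$ is the same for every signal. For $i\notin A$, the factor $I_i$ is one of $q_i$ consecutive nondegenerate intervals, according to the value of $x_i$. Moreover,
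$$
g'(\boldsymbol x;\boldsymbol h)=\sum_i\max_{t\in I_i}th_i.
$$

Let $\boldsymbol\phi_i$ be the columns of $\mathbf\Phi$, and suppose that $\boldsymbol x$ is recovered. The columns indexed by $A$ must be independent, because $g'(\boldsymbol x;\cdot)$ is linear on vectors supported in $A$. Hence $m\ge p$, and
$$
E=\{\boldsymbol u\in\mathbb R^m:\langle\boldsymbol\phi_i,\boldsymbol u\rangle=c_i\text{ for all }i\in A\}
$$
is an affine space of dimension $m-p$.

By compactness, the positivity in (7) survives if each $I_i$ with $i\notin A$ is slightly shrunk into its interior. The smaller box must meet the row space of $\mathbf\Phi$. Otherwise, strict separation would give a null vector at which its support function is negative. So some $\boldsymbol u\in E$ satisfies
$$
\langle\boldsymbol\phi_i,\boldsymbol u\rangle\in\operatorname{int}I_i\quad\text{for all }i\notin A. \tag{23}
$$

For each $i\notin A$, the $q_i-1$ inner slopes $b$ of $g_i$ define parallel hyperplanes $\langle\boldsymbol\phi_i,\boldsymbol u\rangle=b$ in $E$. If this linear form is constant on $E$, then (23) allows at most one value of $x_i$, and we omit the family. By (23), distinct recovered signals correspond to distinct regions of the resulting arrangement.

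We count regions by the classical deletion–restriction recursion [22]. Let $R(N,d)$ be the largest possible number of regions in dimension $d$ for $N$ parallel families of sizes at most $q_1-1,\dots,q_N-1$. A new hyperplane adds as many regions as the earlier hyperplanes cut it into. It does not meet the others in its own family, so
$$
R(N,d)\le R(N-1,d)+(q_N-1)R(N-1,d-1),\qquad R(0,d)=R(N,0)=1.
$$
By induction, the number of recovered signals is at most
$$
\sum_{S\subseteq A^c,\ |S|\le m-p}\ \prod_{i\in S}(q_i-1).
$$
Dividing by $\prod_{i\notin A}q_i$ gives (11).

For equality, let $p=0$ and let every $m$ columns be independent. Choose generic increasing inner slopes, so that no $m+1$ of the hyperplanes meet. General position is inherited by restriction to a hyperplane, so every step of the recursion is an equality.

Pick one point $\boldsymbol u$ in each region. Take outer slopes $\pm M$, where $M$ exceeds the absolute values of all inner slopes and of all the numbers $\langle\boldsymbol\phi_i,\boldsymbol u\rangle$. These slopes arise from weights equal to half of their increments. Each region then gives a different signal satisfying (23). For that signal,
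$$
g'(\boldsymbol x;\boldsymbol h)>\langle\boldsymbol u,\mathbf\Phi\boldsymbol h\rangle=0
$$
for every nonzero $\boldsymbol h\in\mathrm{null}(\mathbf\Phi)$, so it is recovered. ∎
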